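# A Short Proof of the Expected Reduction Formula and of Non-Convergence for Timonov's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timonov's criterion for maximizing a univariate Lipschitz function is the expected reduction in length of the region of indeterminacy, the next function value being taken as uniform between its Lipschitz bounds. Hansen, Jaumard and Lu gave a formula for this reduction. They also showed that always choosing the peak point where it is largest can fail to reach a global optimum. Both results are derived here from the probability that a single point leaves the region. The formula then needs no case analysis, and non-convergence follows from two estimates, without the formula.

**Key words.** Global optimization, Lipschitz function, saw-tooth cover, Timonov's algorithm.

## 1. Introduction

The problem studied in this note is

$$\max_{x\in[a,b]} f(x), \tag{1}$$

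where, for a known constant $L>0$,

$$|f(x)-f(y)|\le L|x-y|\qquad (x,y\in[a,b]). \tag{2}$$

Suppose that $f$ has been evaluated on a finite set $Y$ containing $a$ and $b$, and put

$$f_{\rm opt}=\max_{y\in Y}f(y),\qquad F(t)=\min_{y\in Y}\{f(y)+L|t-y|\}.$$

The upper bound $F$ is the *saw-tooth cover* of $f$. Between two consecutive points of $Y$, called *basis points*, its graph forms a *tooth*, whose top lies above the *peak point*. Every global maximizer belongs to the *region of indeterminacy*

$$R=\{t\in[a,b]:F(t)\ge f_{\rm opt}\}.$$

The method of Piyavskii [3] and Shubert [5] always evaluates $f$ at the peak point of a highest tooth. Timonov [6] aims instead at shrinking $R$. The values at $x\in R$ allowed by (2) form the interval $[l,u]$, where

$$l=\max_{y\in Y}\{f(y)-L|x-y|\},\qquad u=F(x).$$

Treat $f(x)$ as uniformly distributed on $[l,u]$, and let $\Delta(x)$ be the expected decrease in the length of $R$ caused by evaluating it. Timonov's criterion is to maximize $\Delta$ over $R$.

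Hansen, Jaumard and Lu [1] computed $\Delta$ and found that its maximum is attained at a peak point, though not always that of a highest tooth. This leads to the following rules, for a tolerance $\varepsilon\ge0$.

> TIMONOV'S ALGORITHM, AS CORRECTED IN [1]
>
> $Y\leftarrow\{a,b\}$; compute $f_{\rm opt}$ and $F$;
>
> While $\max F-f_{\rm opt}>\varepsilon$ do
>
> > among the peak points of teeth higher than $f_{\rm opt}$, choose $x$ with $\Delta(x)$ largest;
> >
> > evaluate $f(x)$; $Y\leftarrow Y\cup\{x\}$; update $f_{\rm opt}$ and $F$
>
> EndWhile.

They then gave a function on which this algorithm misses the global optimum.

The proofs in [1], which are the only ones we know of, fix the new function value and ask how much of $R$ it removes. This gives four cases for the tooth containing $x$ and two subcases for the other teeth. The six resulting integrals must then be evaluated and combined. Non-convergence is obtained from the formula, after listing the first eleven evaluation points.

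We fix a point of $R$ and ask which values remove it. The answer is the complement of an interval, so one expression covers all cases. Exchanging expectation and length in this way is a classical device, usually credited to Robbins [4]. Picheny [2, Section 3.3] uses it for a similar criterion under a Gaussian process model. For non-convergence of expected improvement in that model, see Yarotsky [7].

Section 2 proves the formula and its consequences, and Section 3 proves non-convergence. These results are due to [1], as are the function used in Section 3 and the choice of the two teeth compared there. Only the proofs are new, and they use no result of [1].

## 2. Evaluation Points

Let the teeth higher than $f_{\rm opt}$ have heights $f_{\rm opt}+d_j$, $j=1,\dots,p$, and let $I_j$ be the part of $R$ under the $j$th of them. These intervals cover $R$ up to finitely many points. Write $w=u-l$ and $z^+=\max\{z,0\}$. If $w=0$, the evaluation changes nothing and $\Delta(x)=0$, so we assume $w>0$.

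Replacing $f$ by $(f-f_{\rm opt})/L$ changes neither $R$, nor $\Delta$, nor the right-hand sides of (5) and (7) below. In the proofs we therefore take

$$L=1,\qquad f_{\rm opt}=0 .$$

Then $I_j$ has length $2d_j$, and on $I_j$ the function $F$ is the distance to the nearer endpoint. If $y$ attains the maximum defining $l$, then $u+l\le 2f(y)\le0$. Thus, for $x\in R$,

$$0\le u\le -l . \tag{3}$$

**LEMMA.** *Let $L=1$ and $f_{\rm opt}=0$. An evaluation at $x\in R$ removes the point $t\in R$ from the region of indeterminacy with probability*

$$P(t)=\frac{(u-F(t))^+ +(-l-|t-x|)^+}{w}, \tag{4}$$

*and $\Delta(x)=\int_R P(t)\,dt$. The second term of the numerator vanishes if a point of $Y$ lies in the closed interval between $x$ and $t$.*

*Proof.* If the value found is $v$, then $t$ remains in the region exactly when

$$\min\{F(t),\,v+|t-x|\}\ge\max\{0,v\}.$$

Since $F(t)\ge0$, this says that

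$$-|t-x|\le v\le F(t).$$

Both this interval and $[l,u]$ contain $0$. The parts of $[l,u]$ above and below it therefore have the two lengths added in (4). No point can enter $R$, so Fubini's theorem gives the integral. Finally, if $y\in Y$ lies between $x$ and $t$, then

$$l+|t-x|\ge f(y)-|x-y|+|t-x|=f(y)+|t-y|\ge F(t)\ge0. \qquad\square$$

**THEOREM 1.** *Let $x\in I_i$, and let $f(x)$ be uniformly distributed on $[l,u]$, with $w=u-l>0$. Put $d=u-f_{\rm opt}$, $\mu=\min\{d_i,w/2\}$ and $\mu_j=\min\{d,d_j\}$. Then*

$$\Delta(x)=\frac1{Lw}\Big[\,2\mu(w-\mu)+\sum_{j\ne i}\mu_j(2d-\mu_j)\Big]. \tag{5}$$

*Proof.* After normalization $d=u$. We integrate the numerator of (4). Over $I_j$ its first term gives

$$2\int_0^{d_j}(u-s)^+\,ds,$$

which equals $u^2$ for $j=i$, because $u\le d_i$. Its second term vanishes outside $I_i$. The distances from $x$ to the endpoints of $I_i$ are $u$ and $2d_i-u$, and $-l=w-u\ge u$ by (3). So $I_i$ contributes in all

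$$u^2+\int_0^u(w-u-s)\,ds+\int_0^{2d_i-u}(w-u-s)^+\,ds=\int_0^u(w-s)\,ds+\int_u^{2d_i}(w-s)^+\,ds .$$

Hence

$$w\,\Delta(x)=\int_0^{2d_i}(w-s)^+\,ds+2\sum_{j\ne i}\int_0^{d_j}(u-s)^+\,ds . \tag{6}$$

This is (5), since $\int_0^c(z-s)^+ds=m(z-m/2)$ with $m=\min\{c,z\}$, for all $c,z\ge0$. $\square$

**COROLLARY 1.** *The maximum of $\Delta$ over $I_i$ is attained at the peak point.*

*Proof.* Move $x$ to the peak point, through a distance $\delta$. Then $u$ increases by $\delta$ and $l$ changes by at most $\delta$, so the new width $w'$ satisfies $w\le w'\le w+2\delta$. Divide (6) by $w$. The first integrand, $(1-s/w)^+$, does not decrease. The others vanish for $s>u$. For $0\le s\le u$ we have $(u-s)/w\le1/2$ by (3), whence

$$\frac{u-s}{w}\le\frac{u-s+\delta}{w+2\delta}\le\frac{u+\delta-s}{w'} .$$

So they do not decrease either. $\square$

The proof of this corollary in [1] treats $u+l$ as constant on $I_i$. That can fail when $f$ takes different values at the two basis points, and the argument above does not need it.

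**COROLLARY 2.** *Let $y_i,y_i'$ be the basis points of the $i$th tooth, and put $e_i=2(f_{\rm opt}-\max\{f(y_i),f(y_i')\})$. The maximum of $\Delta$ over $I_1\cup\dots\cup I_p$ is*

$$\max_i\Big\{\frac{2d_i}{L}-\frac{2d_i^2}{L(2d_i+e_i)}+\frac{1}{L(2d_i+e_i)}\sum_{j\ne i}\min\{d_i,d_j\}\big(2d_i-\min\{d_i,d_j\}\big)\Big\}. \tag{7}$$

*Proof.* By Corollary 1, only peak points need be considered. At the $i$th one, $u=d_i$, and the distance to either basis point $y$ is $d_i-f(y)$. By (2), the maximum defining $l$ is attained at a basis point. So $l=-d_i-e_i$, $w=2d_i+e_i$ and $\mu=d_i$. Substitute these values in (5). $\square$

## 3. Convergence

Take $L=1$ and the function of [1, Section 3], which can be written

$$f(t)=\begin{cases}0,& 0\le t\le18,\\ \min\{|t-24|,\,|t-38|\}-6,&18\le t\le38.\end{cases}$$

Its maximum is $f(31)=1$, while $f\le0$ on the set $S=[0,18]\cup\{24,38\}$.

**THEOREM 2.** *Apply the corrected algorithm to this function with $0\le\varepsilon<1$, breaking ties between peak points in any way. Then it never stops, and all its evaluation points lie in $S$. In particular $f_{\rm opt}=0$ at every iteration, although $\max f=1$.*

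*Proof.* As long as $Y\subset S$, we have $f_{\rm opt}=0$ and $\max F\ge f(31)=1$, so the algorithm continues. The first tooth has peak point $16$, and the tooth over $[16,38]$ has peak point $24$. Hence, until $24$ is chosen, every new point lies in $[0,16]$.

Suppose now that $\{0,24,38\}\subset Y\subset S$. Then $F\ge0$ on $[0,18]$ and $F=f$ on $[18,38]$, so

$$R=[0,18]\cup[30,32].$$

The only candidate outside $[0,18]$ is $31$. It suffices to show that some other candidate is strictly better.

At $31$ we have $u=1$ and $l=-13$. The point $24$ separates $31$ from $[0,18]$, so the Lemma gives $P(t)\le1/14$ on $[0,18]$. Therefore

$$\Delta(31)\le 2+\frac{18}{14}<4 .$$

Let $x$ be the peak point of a highest tooth over $[0,18]$, and let $h>0$ be its height. Since $f$ vanishes at the left basis point, that point is $x-h$. Thus $l\ge-h$ and $w\le2h$. The area under $F$ over $[0,18]$ consists of triangles of height at most $h$, so it is at most $9h$. Keeping only the first term of (4), we get

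$$\Delta(x)\ge\int_0^{18}\frac{h-F(t)}{2h}\,dt\ge\frac{18h-9h}{2h}=\frac92>\Delta(31).$$

The next point therefore lies in $[0,18]$, and the theorem follows by induction. $\square$

The same run settles the remaining assertion of [1, Corollary 2], for which a separate numerical example is used there.

**COROLLARY 3.** *The corrected algorithm can reach a saw-tooth cover for which $\Delta$ is not maximized at the peak point of any highest tooth.*

*Proof.* In Theorem 2, break ties in favour of higher teeth. The peak point $x$ of a highest tooth satisfies $F(x)\ge1$. As $f\le0$ on $Y$, it lies at distance at least $1$ from all earlier evaluation points. Such a point can be chosen only finitely often in $[0,38]$. At all later iterations, by the tie-breaking rule, no such point maximizes $\Delta$. $\square$
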